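# The Price of Over-Parameterization in Gradient EM for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Xu, Fazel and Du proved that randomly initialized gradient EM with near-optimal weight updates learns a well-separated $m$-component Gaussian mixture at rate $O(1/T^2)$, once it fits $n\gtrsim m\log m$ components. We prove lower bounds for the same algorithm and initialization, valid on instances that their theorem covers. Extra components slow the algorithm down polynomially, and we identify the exponents.

Measure time as step size times number of iterations. In fixed dimension $d$, a small loss $\varepsilon$ takes time $\Omega(n^{2/d}\log(1/\varepsilon))$ on every mixture, and this bound is attained with probability bounded away from zero. The worst case over large $n$ is $\Theta(\varepsilon^{-1/2})$, so $1/T^2$ is the optimal rate that holds uniformly in the width. When $d\gg\log n$, the loss first stays on a plateau for time $n^{2-\sqrt3+o(1)}/\sqrt d$, and we prove matching upper and lower bounds. On the line, time $\Omega(n^2\log(1/\varepsilon))$ is already needed at the recommended width $n=\Theta(m\log m)$.

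## 1 Introduction

Let $\phi_\theta$ be the density of $\mathcal N(\theta,I_d)$. We study the problem of fitting a ground-truth Gaussian mixture model (GMM) $p_*$ by a model $p$ with more components:
$$p_*=\sum_{\ell=1}^m\pi_\ell^*\phi_{\mu_\ell^*},\qquad p=\sum_{i=1}^n\pi_i\phi_{\mu_i}.$$
We call $n$ the width.

**What extra components buy.** With $n=m\ge3$, randomly initialized gradient EM can fail even on well-separated mixtures (Jin et al., 2016). Zhou et al. (2025) showed that logarithmic over-parameterization repairs this. Their algorithm draws the initial means from $p_*$. It then alternates an almost exact optimization of the weights with a gradient step of size $\eta$ on the means. It reaches KL loss $\varepsilon$ after $T_\varepsilon$ iterations, where
$$\eta T_\varepsilon\le \mathrm{poly}(d,m,n,1/\pi^*_{\min})\,\varepsilon^{-1/2}.$$
The authors expect that this rate can be improved.

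**What extra components cost.** It is plausible that width costs no iterations at all. A larger $n$ puts some initial mean closer to each true mean, and the weight step is free to switch the other components off. One might therefore hope for a linear rate that does not deteriorate with $n$. We show that this is false.

**Theorem (Main result, informal).** *Fix $m$ and the true weights, and let $n$ be large.*

1. *In fixed dimension, $\eta T_\varepsilon\gtrsim n^{2/d}\log(1/\varepsilon)$ for small $\varepsilon$, and this cannot be improved. The worst case over $n$ is $\eta T_\varepsilon\asymp\varepsilon^{-1/2}$.*
2. *For well-separated mixtures with $\log n\ll d\le n^{4-2\sqrt3}$, even constant accuracy takes $\eta T_\varepsilon=n^{2-\sqrt3+o(1)}/\sqrt d$.*

**Main contributions.**

- We prove polynomial lower bounds inside the hypotheses of Zhou et al., together with upper bounds showing that the exponents are right. The two lower bounds above do not need large separation.
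- We identify two causes. In low dimension, the weight step uses redundant means to cancel the first-order error, which removes most of the gradient. In high dimension, the means compete for data, and even the best-placed one receives only a fraction $n^{-(2-\sqrt3)+o(1)}$.
- We show that the first effect is already present at $n=\Theta(m\log m)$.

| Paper | Algorithm | Running time |
|---|---|---|
| Xu et al. (2024) | Frozen weights, $m=1$ | Exponential from specially placed starts |
| Zhang et al. (2026) | One EM step on the weights | Exponential at separation polynomially below $\sqrt d$ |
| Wang et al. (2026) | Interleaved long Polyak steps | Locally near-linear convergence |
| Zhou et al. (2025) | Near-optimal weights | At most $\mathrm{poly}\cdot\varepsilon^{-1/2}$ |
| **This work** | Same as Zhou et al. | Sharp exponents of $n$, and the optimal width-uniform rate |

### 1.1 Related works

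**Slow convergence under over-parameterization.** Redundant components make the loss quartic in some directions. This causes sublinear convergence when the weights are frozen (Dwivedi et al., 2020; Xu et al., 2024), and Xu and Du (2023) proved an analogue for neural networks. Wang et al. (2026) remove this local slowdown by changing the step sizes. Lower bounds for frozen weights do not transfer to optimized weights, since a redundant component can then be discarded.

**Other lower bounds.** Zhang et al. (2026) show that a related algorithm needs separation close to $\sqrt d$. In their regime $d$ exceeds a large power of $n$, and the closest mean in each cluster takes over that cluster. Our upper bound in high dimension uses the same winner-take-all idea and determines how long the takeover lasts. Balanov and Bendory (2026) exhibit an exponentially weak saddle of classical EM on the line.

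**Tools.** The function $D$ below is, up to a constant, the gradient function of Lindsay (1983). Balanov and Bendory also use its population form. Lemma B.1 is an identifiability inequality of the type in Chen (1995) and Nguyen (2013). From Zhou et al. we take the use of test functions, the gradient inequality with exponent $3/4$, the resulting path-length bound, and the reduction to single clusters. We prove the versions we need. The tendency of central points to be nearest neighbors of many others in high dimension is known as hubness (Radovanović et al., 2010).

## 2 Preliminaries

**Notation.** Write $\mathbb E_\ell$ and $\mathbb P_\ell$ for expectation and probability under $x\sim\mathcal N(\mu_\ell^*,I_d)$. Let $\Delta$ be the least distance between two true means, with $\Delta=\infty$ if $m=1$. Balls $B(x,r)$ are closed. The posterior weights are $\psi_i=\pi_i\phi_{\mu_i}/p$.

**KL divergence loss.** Put
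$$\mathcal L=\mathrm{KL}(p_*\|p),\qquad g_i=\nabla_{\mu_i}\mathcal L=\mathbb E_{p_*}[\psi_i(x)(\mu_i-x)],$$
$$D(\theta)=\mathbb E_{p_*}[\phi_\theta/p],\qquad G=\max_iD(\mu_i)-1.$$
The quantity $G$ is the dual gap of the convex weight problem, so $\mathcal L(\pi,\mu)\le\min_{\pi'}\mathcal L(\pi',\mu)+G$. Direct calculation and Jensen's inequality give
$$g_i=-\pi_i\nabla D(\mu_i),\qquad \sum_i\pi_iD(\mu_i)=1,\qquad \sum_\ell\pi_\ell^*D(\mu_\ell^*)=\mathbb E_{p_*}[p_*/p]\ge e^{\mathcal L}.\tag{1}$$

**Algorithmic setup.** We study Algorithm 1 of Zhou et al. Draw $\mu_i^{(0)}\sim p_*$ independently and set $\pi_i^{(0)}=1/n$. For $t=0,1,\dots$:

1. Choose any weights $\pi^{(t+1)}$ that do not increase the loss and satisfy $G(\pi^{(t+1)},\mu^{(t)})\le\varepsilon_\pi$.
2. Set $\mu^{(t+1)}=\mu^{(t)}-\eta\nabla_\mu\mathcal L(\pi^{(t+1)},\mu^{(t)})$.

The state at time $t$ is $(\pi^{(t+1)},\mu^{(t)})$. Its loss is $L_t$ and its gradient is $g^{(t)}\in\mathbb R^{nd}$. Let $T_\varepsilon=\min\{t:L_t\le\varepsilon\}$. This differs by at most one from the count used by Zhou et al.

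**Assumptions.** Throughout,
$$0<\eta\le1,\qquad 0<\varepsilon\le1,\qquad 0\le\varepsilon_\pi\le\pi^*_{\min}\varepsilon/4.$$
This includes the small step sizes and tolerances prescribed by Zhou et al. Probabilities in the theorems refer to the initialization. The conclusions hold for every admissible choice of weights, including the exact minimizers.

## 3 Main results

**Theorem 1 (Fixed dimension).** *Fix $d$, $m$, $w>0$, $\Delta_0>0$ and $\delta\in(0,1)$. There are $c,C,n_0>0$ such that the following holds for every $p_*$ with $\pi^*_{\min}\ge w$ and $\Delta\ge\Delta_0$, and every $n\ge n_0$.*

1. *With probability at least $1-\delta$,*
$$L_t\ge c\,n^{-4/d}\exp(-C\eta t\,n^{-2/d})\quad(t\le T_\varepsilon),\qquad L_t\le\frac{C}{(n^{2/d}+\eta t)^2}\quad(t<T_\varepsilon).$$
2. *With probability at least $c$, $\;L_t\le C\,n^{-4/d}\exp(-c\,\eta t\,n^{-2/d})$ for all $t<T_\varepsilon$.*

For $\varepsilon\le n^{-5/d}$, part 1 gives $\eta T_\varepsilon\gtrsim n^{2/d}\log(1/\varepsilon)$. By part 2, no larger order can hold with high probability.

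Part 1 also gives $\eta T_\varepsilon\lesssim\varepsilon^{-1/2}$ for every $n\ge n_0$. It gives $\eta T_\varepsilon\gtrsim\varepsilon^{-1/2}$ when $n$ is a small constant times $\varepsilon^{-d/4}$. So, in fixed dimension, the factor $\mathrm{poly}(n)$ can be removed from the bound of Zhou et al., and the rate $1/T^2$ is then optimal.

**Theorem 2 (High dimension).** *Let $\kappa=2-\sqrt3$. Fix $m$, $w>0$ and $\xi>0$. Let $n\to\infty$ with $d/\log n\to\infty$ and $d\le n^{O(1)}$, and suppose $\pi^*_{\min}\ge w$. With probability tending to one:*

1. *For any true means, $L_t\ge d/2-O(\sqrt{d\log n})$ whenever $\eta t\le n^{\kappa-\xi}/\sqrt d$.*
2. *If $\Delta\ge400\sqrt d$ and $\varepsilon\ge1/n$, then $\eta T_\varepsilon\le n^{\xi}\big(n^\kappa/\sqrt d+1/\varepsilon\big)$.*

The initial loss is $(1+o(1))d/2$, so part 1 describes a plateau. At constant accuracy, width costs only a factor $n^{o(1)}$ up to $n=d^{1+\sqrt3/2}$. Beyond that threshold it costs a polynomial factor.

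The first two theorems keep $m$ fixed. The next is uniform in $m$.

**Theorem 3 (The recommended width).** *Let $d=1$ and $\pi_\ell^*=1/m$. For each $\delta\in(0,1)$ there are $c,C>0$ such that, if $n\ge Cm\log(2m)$, $\varepsilon\le n^{-8}$ and $\Delta\ge C\sqrt{\log(1/\varepsilon)}$, then:*

1. *With probability at least $1-\delta$, $\;\eta T_\varepsilon\ge c\,n^2\log(1/\varepsilon)$.*
2. *With probability at least $c\sqrt\varepsilon$, $\;\eta T_\varepsilon\ge c\,\varepsilon^{-1/2}$.*

For comparison, a start with exactly one mean near each true mean takes time $O(m\log(1/\varepsilon))$, by Lemma C.3.

When $m=1$, part 2 applies to a fixed instance and a fixed width. It shows that any bound of order $\varepsilon^{-b}$ with $b<1/2$ must also pay a power of the inverse failure probability.

## 4 Proof sketch

This section is informal. Complete proofs are in the appendices.

### 4.1 Fixed dimension: redundant means cancel the gradient

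Take $p_*=\mathcal N(0,1)$, with means at $a$ and $-b$, where $0<b\ll a\ll1$. On its own, the mean at $-b$ would have loss $b^2/2$ and would converge at unit rate.

The weight step instead puts weight about $b/a$ on the other mean. This cancels the first moment and lowers the loss to about $a^2b^2/4$. It also lowers the rate at which $b$ decays to about $a^2/2$.

In dimension $d$, random initialization surrounds each true mean by a *fence* of means at distance about $n^{-1/d}$. Optimality of the weights forces $D\le1+G$ on the fence, and this makes $\nabla D$ small inside it. We then show that the whole trajectory has length $O(n^{-1/d})$, so a fence survives for the entire run.

### 4.2 High dimension: the means compete for data

Say that a mean has *lead* $u$ if it lies at distance $\sqrt d-u\sqrt{\log n}$ from the true mean. A lead above $u$ has probability about $n^{-u^2}$, so the largest lead is $1$.

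In units of $\sqrt{d\log n}$, the centered log-likelihood ratio of a component at a data point is $u+v$. The noise term exceeds $v$ with probability about $n^{-v^2/2}$. The best component for a typical data point therefore attains
$$\max\{u+v:\ u^2+v^2/2\le1\}=\sqrt3 .$$
The leading mean wins a data point only if $v\ge\sqrt3-1$. This happens with probability $n^{-(2-\sqrt3)}$.

A mean moves at speed $\sqrt d$ times its share of the data, which gives the plateau. For the upper bound, we show that only a few means move appreciably before a leader escapes. The others then receive almost no data.

## 5 Conclusion

Over-parameterization makes gradient EM converge globally, but it has a polynomial cost in time even when the weights are optimized exactly. The cost is $n^{2/d}$ in fixed dimension and $n^{2-\sqrt3+o(1)}/\sqrt d$ in high dimension.

Our results concern the population algorithm, and two questions remain open. The matching exponential upper bound in Theorem 1 is proved only with probability bounded below. We also do not determine the cost when $d\to\infty$ with $d=O(\log n)$. Our lower bounds leave room for a guarantee of the form $\mathrm{poly}(d,n,1/\pi^*_{\min},1/\delta)\log(1/\varepsilon)$, and show that its dependence on $n$ and $1/\delta$ would be necessary.

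## Appendix A. Additional background and preliminaries

Let $\alpha$ be a probability vector, let $\|h_j\|\le B$, and put $b=\sum_j\alpha_jh_j$. Jensen's inequality gives
$$\sum_j\alpha_j\phi_{h_j}(y)\ge\phi_0(y)\,e^{\langle b,y\rangle-B^2/2}.\tag{2}$$
If $q_1,\dots,q_m$ are any mixtures of the current model Gaussians, then the dual-gap bound and joint convexity of KL give
$$\mathcal L\le\sum_\ell\pi_\ell^*\,\mathrm{KL}(\phi_{\mu_\ell^*}\|q_\ell)+G.\tag{3}$$

**Lemma A.1.**

- (a) *$L_{t+1}\le L_t-\frac\eta2\|g^{(t)}\|^2$, and $\|g\|^2\le2\mathcal L$ at every state.*
- (b) *If $0\le\psi\le1$ and $\beta=\mathbb E_\ell\psi$, then $\|\mathbb E_\ell[\psi(x)(x-\mu_\ell^*)]\|\le\beta\sqrt{2\log(1/\beta)}\le\sqrt\beta$.*
- (c) *If $\|h_j\|\le1$ and $\sum_j\alpha_jh_j=0$, then $\mathrm{KL}(\phi_0\|\sum_j\alpha_j\phi_{h_j})\le2(\sum_j\alpha_j\|h_j\|^2)^2$.*

*Proof.* (a) Jensen's inequality with weights $\psi_i(x)$ gives $\mathcal L(\pi,\mu+v)\le\mathcal L+\langle g,v\rangle+\frac12\|v\|^2$. Take $v=-\eta g$, and then $v=-g$.

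(b) Let $y=x-\mu_\ell^*$ and $z=\mathbb E_\ell[\psi y]/\beta$. By Jensen's inequality, $e^{\|z\|^2}\le\mathbb E_\ell[\psi e^{\langle z,y\rangle}]/\beta\le e^{\|z\|^2/2}/\beta$.

(c) The ratio $z=\sum_j\alpha_j\phi_{h_j}/\phi_0$ is at least $e^{-1/2}$ by (2). With expectations under $\phi_0$, the divergence is at most $\mathbb E[1/z]-1=\mathbb E[(z-1)^2/z]$. Moreover,
$$\mathbb E(z-1)^2=\sum_{i,j}\alpha_i\alpha_j\big(e^{\langle h_i,h_j\rangle}-1-\langle h_i,h_j\rangle\big)\le\Big(\sum_j\alpha_j\|h_j\|^2\Big)^2.\qquad\square$$

We also use three classical results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- Among balls of a given radius, the centered one has the largest standard Gaussian measure (Anderson, 1955).
- Suppose $\lambda\to\infty$ and $\lambda^{-1}\log\mathbb Ee^{v\lambda Y}\to av^2$ for every real $v$, where $a>0$. Then $\mathbb P(\pm Y>z)=e^{-\lambda(z^2/(4a)+o(1))}$ for each $z>0$. This is a case of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6).

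## Appendix B. Fixed dimension

Constants in the lemmas of this section depend only on $d,m,w,\Delta_0$. Put
$$a=\tfrac13\min(1,\Delta_0),\qquad S_\ell(s)=\{i:\|\mu_i-\mu_\ell^*\|\le s\},\qquad\rho=\max_\ell\min_i\|\mu_i-\mu_\ell^*\|.$$
When $\ell$ is fixed, write $h_i=\mu_i-\mu_\ell^*$. The means form an *$R$-fence* if every ball $B(\mu_\ell^*+3Re,R)$, with $\ell\in[m]$ and $\|e\|=1$, contains a mean.

**Lemma B.1 (Identifiability).** *For $0<s\le a$ and every $\ell$,*
$$\Big|\sum_{i\in S_\ell(s)}\pi_i-\pi_\ell^*\Big|\le\frac{C\sqrt{\mathcal L}}{s^2},\qquad\Big\|\sum_{i\in S_\ell(s)}\pi_ih_i\Big\|\le\frac{C\sqrt{\mathcal L}}{s}.$$
*In particular, $\mathcal L\ge c\min(\rho,a)^4$.*

**Lemma B.2 (Flatness).** *If $\mathcal L\le c$, then $\|\nabla^kD\|\le C\sqrt{\mathcal L}$ on each ball $B(\mu_\ell^*,1)$, for $k=1,2,3$.*

**Lemma B.3 (One step).** *There are $A\ge1$ and $c_0>0$ such that the following holds if $0<\mathcal L\le c_0$ and $G\le\mathcal L/2$.*

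- (a) *For some $\ell$, $\sum_{i\in S_\ell(A\mathcal L^{1/4})}\|g_i\|\ge c\mathcal L^{3/4}$.*
- (b) *If the means form an $R$-fence with $A\mathcal L^{1/4}\le R\le a/4$, then the mean update gives $\rho^+\ge(1-C\eta R^2)\rho$.*

### B.1 Proof of Theorem 1

Let $r=n^{-1/d}$. The density $p_*$ is at most $1$ everywhere, and at least $c$ within unit distance of a true mean. For fixed $M$ and large $n$, this gives two facts, with constants independent of $M$.

- **(I1)** The expected number of initial means within $Mr$ of some true mean is at most $CM^d$.
- **(I2)** With probability at least $1-Ce^{-cM^d}$, every ball $B(\mu_\ell^*+3Mre,Mr/2)$ with $\|e\|=1$ contains an initial mean.

For (I2), take a union bound over balls of radius $Mr/4$, with $e$ in a $1/12$-net of the sphere.

By (I1), $\rho_0\ge c(\delta)r$ with probability at least $1-\delta/4$. Lemma B.1 then gives the lower bound at $t=0$, so we may assume $T_\varepsilon\ge1$. Note that $G\le L_t/4$ for $t<T_\varepsilon$.

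**Step 1: the initial loss.** By (I2), the initial means form an $Mr$-fence with probability at least $1-\delta/4$, for some $M=M(\delta)$.

For any $R$-fence and each $\ell$, the convex hull of $\{h_j:j\in S_\ell(4R)\}$ contains $B(0,2R)$, because its support function is at least $2R$. So Lemma A.1(c) and (3) give $L_0\le(M_1r)^4$ for some $M_1=M_1(\delta)$.

**Step 2: the trajectory is short.** Suppose that at a time $t<T_\varepsilon$ at most $K$ means lie within $AM_1r$ of a true mean. Lemma B.3(a) and Cauchy–Schwarz give
$$\|g^{(t)}\|\ge cL_t^{3/4}/\sqrt K.\tag{4}$$
By Lemma A.1(a) and concavity of $x^{1/4}$,
$$\eta\|g^{(t)}\|\le\frac{2(L_t-L_{t+1})}{\|g^{(t)}\|}\le C_1\sqrt K\,\big(L_t^{1/4}-L_{t+1}^{1/4}\big),\tag{5}$$
where $C_1$ does not depend on $K$.

Use (I1) to choose $K=K(\delta)$ so that, with probability at least $1-\delta/4$, at most $K/2$ initial means lie within $(A+2C_1)M_1r$ of a true mean. We claim that
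$$\|\mu^{(t)}-\mu^{(0)}\|\le C_1\sqrt K\,M_1r\qquad(t\le T_\varepsilon).\tag{6}$$
Whenever (6) holds, at most $K/4$ means have moved by more than $2C_1M_1r$. So at most $K$ means lie within $AM_1r$ of a true mean, and (5) applies. Summing (5) proves (6) by induction.

Now (4) gives $L_{t+1}\le L_t-c\eta L_t^{3/2}$. Hence $L_t^{-1/2}\ge L_0^{-1/2}+c\eta t$, which is the upper bound in part 1.

**Step 3: a fence survives.** Choose $M_2\ge\max\{A,2C_1\sqrt K\}M_1$ so that (I2) holds at scale $R=M_2r$ with probability at least $1-\delta/4$. By (6), no mean moves by more than $R/2$. The means therefore form an $R$-fence at every time $t<T_\varepsilon$.

For large $n$, Lemma B.3(b) gives $\rho_t\ge cr\exp(-C\eta tr^2)$ for $t\le T_\varepsilon$. Lemma B.1 finishes part 1.

**Step 4: sharpness.** In this step $c$ and $C$ do not depend on a small constant $\vartheta\le1/4$. Consider the event that the initial means form an $r$-fence and that each $B(\mu_\ell^*,r)$ contains exactly one mean, lying within $\vartheta r$ of the center.

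This event can be forced by prescribing zero or one mean in each of boundedly many disjoint regions of $p_*$-mass $\Theta(1/n)$. Its probability is therefore at least a positive constant depending on $\vartheta$.

In each cluster, give the central mean weight $1-\vartheta$. By the convex hull property, the remaining weight $\vartheta$ can be placed on $S_\ell(4r)$ so that the average displacement is zero. The second moment is then at most $17\vartheta r^2$. Lemma A.1(c) and (3) give $L_0\le C\vartheta^2r^4$.

Suppose that $t<T_\varepsilon$ and no mean has moved by more than $r/4$. Then $S_\ell(r/2)$ is a singleton $\{i\}$. For small $\vartheta$, Lemma B.1 gives $\pi_i\ge\pi_\ell^*/2$ and $\|h_i\|\le C\sqrt{L_t}/r$. Use (1) to choose $\ell$ with $D(\mu_\ell^*)\ge1+L_t$. By Lemma B.2,
$$\frac{L_t}2\le D(\mu_\ell^*)-D(\mu_i)\le\|\nabla D(\mu_i)\|\|h_i\|+C\sqrt{L_t}\|h_i\|^2\le\frac{C\|g_i\|\sqrt{L_t}}r+C\vartheta L_t .$$
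For small $\vartheta$, this gives $\|g^{(t)}\|\ge cr\sqrt{L_t}$.

As in (5), the path length is then at most $C\sqrt{L_0}/r\le C\vartheta r\le r/4$. So the supposition persists by induction. Lemma A.1(a) gives $L_{t+1}\le(1-c\eta r^2)L_t$, which proves part 2. $\square$

### B.2 Technical lemmas

*Proof of Lemma B.1.* Call $v$ *admissible* if $v(\theta)=\int e^{\mathrm i\langle\omega,\theta\rangle}d\nu(\omega)$, where the complex measure $\nu$ has total variation at most $C$ and is supported in $B(0,C)$. Up to changing $C$, this class is closed under sums, products and translations. Its members have bounded derivatives of order at most two.

An admissible $v(\theta)$ is the expectation under $\phi_\theta$ of the bounded function $\int e^{\mathrm i\langle\omega,x\rangle+\|\omega\|^2/2}d\nu(\omega)$. By Pinsker's inequality,
$$\Big|\sum_i\pi_iv(\mu_i)-\sum_\ell\pi_\ell^*v(\mu_\ell^*)\Big|\le C\sqrt{\mathcal L}.\tag{7}$$

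The function $k(\theta)=1-\prod_{j\le d}(\sin\theta_j)/\theta_j$ is admissible and comparable to $\min(1,\|\theta\|^2)$. Let $Q(\theta)=\min\{1,\min_\ell\|\theta-\mu_\ell^*\|^2\}$. The product $\prod_\ell k(\theta-\mu_\ell^*)$ vanishes at the true means and is at least $cQ(\theta)$. So (7) gives
$$\sum_i\pi_iQ(\mu_i)\le C\sqrt{\mathcal L}.\tag{8}$$

Fix $\ell$, and let $f$ be the constant $1$ or a coordinate of $\theta-\mu_\ell^*$. The product $\prod_{j\ne\ell}k(\theta-\mu_j^*)$ is at least $c$ at $\mu_\ell^*$. It vanishes, together with its gradient, at the other true means.

Multiply this product by a linear combination of $1$ and the sines of the coordinates of $\theta-\mu_\ell^*$. With bounded coefficients, we obtain an admissible $v$ with the same value and gradient as $f$ at $\mu_\ell^*$. Taylor's theorem gives $|v-f\mathbf 1_{B(\mu_\ell^*,a)}|\le CQ$. So (7) and (8) prove both bounds for $s=a$.

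For $s<a$, (8) shows that the indices in $S_\ell(a)\setminus S_\ell(s)$ satisfy $\sum\pi_i\le C\sqrt{\mathcal L}/s^2$ and $\sum\pi_i\|h_i\|\le C\sqrt{\mathcal L}/s$. The last claim holds because some $S_\ell(s)$ is empty when $s<\rho$. $\square$

*Proof of Lemma B.2.* By Lemma B.1, each $S_\ell(a)$ has weight at least $\pi_\ell^*/2$. Put $z=p/p_*$ and $\psi_\ell^*=\pi_\ell^*\phi_{\mu_\ell^*}/p_*$. By (2), there are vectors $b_\ell$ of norm at most one such that
$$z(x)\ge c\sum_\ell\psi_\ell^*(x)e^{\langle b_\ell,x-\mu_\ell^*\rangle}.$$
Jensen's inequality gives $\mathbb E_{p_*}z^{-4}\le C\sum_\ell\pi_\ell^*\mathbb E_\ell e^{-4\langle b_\ell,x-\mu_\ell^*\rangle}\le C$.

Since $\int\nabla_\theta^k\phi_\theta=0$,
$$\nabla^kD(\theta)=\mathbb E_{p_*}\Big[(1-\sqrt z)\,\big(z^{-1}+z^{-1/2}\big)\,\frac{\nabla^k_\theta\phi_\theta}{p_*}\Big].$$
Apply Hölder's inequality with exponents $2,4,4$. The first factor contributes at most $\sqrt{\mathcal L}$, because $\int(\sqrt{p_*}-\sqrt p)^2\le\mathcal L$. We have just bounded the second. For $\theta\in B(\mu_\ell^*,1)$, the fourth moment of the third is at most $w^{-3}\int\|\nabla^k_\theta\phi_\theta\|^4/\phi_{\mu_\ell^*}^3\le C$. $\square$

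*Proof of Lemma B.3.* Let $s=A\mathcal L^{1/4}$. For $A$ large and then $c_0$ small, we have $s\le a$, and every $S_\ell(s)$ has weight at least $\pi_\ell^*/2$.

(a) Choose $\ell$ with $D(\mu_\ell^*)\ge1+\mathcal L$, and translate so that $\mu_\ell^*=0$. Let $\alpha_i$ be the normalized weights on $S_\ell(s)$. Put $b=\sum_i\alpha_ih_i$ and $\Gamma=\sum_i\alpha_i\|\nabla D(h_i)\|$. Lemma B.1 gives $\|b\|\le\min\{s,C\mathcal L^{1/4}/A\}$.

By the trapezoid rule and Lemma B.2, each $i\in S_\ell(s)$ satisfies
$$\mathcal L/2\le D(0)-D(h_i)\le-\tfrac12\langle\nabla D(0)+\nabla D(h_i),h_i\rangle+C\sqrt{\mathcal L}\,s^3.$$
Averaging the Taylor expansions of $\nabla D(h_i)$ at $0$ gives $\|\nabla D(0)\|\le\Gamma+C\sqrt{\mathcal L}(\|b\|+s^2)$. Averaging the last display therefore gives
$$\mathcal L/2\le\Gamma s+C\sqrt{\mathcal L}(\|b\|^2+s^3)\le\Gamma s+C\mathcal L/A^2+CA^3\mathcal L^{5/4}.$$
Take $A$ large and then $c_0$ small to get $\Gamma\ge\mathcal L/(4s)$. By (1), this proves (a).

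(b) Fix any $\ell$. The numbers $1+G-D(\mu_i)$ are nonnegative, and their $\pi$-average is $G$. So some $i\in S_\ell(R)$ has $1+G-D(\mu_i)\le2G/\pi_\ell^*\le C\mathcal L$.

Let $e$ be a unit vector in the direction of $\nabla D(\mu_i)$, and let $\mu_j$ be a mean in $B(\mu_\ell^*+3Re,R)$. Then $\langle\mu_j-\mu_i,e\rangle\ge R$ and $\|\mu_j-\mu_i\|\le5R$. Hence
$$C\mathcal L\ge D(\mu_j)-D(\mu_i)\ge R\|\nabla D(\mu_i)\|-C\sqrt{\mathcal L}R^2.$$
Since $\sqrt{\mathcal L}\le R^2$, we get $\|\nabla D(\mu_i)\|\le CR\sqrt{\mathcal L}$. Lemma B.2 extends this bound to all of $B(\mu_\ell^*,4R)$.

Now take $\ell$ with $D(\mu_\ell^*)\ge1+\mathcal L$. Some mean lies within $\rho\le R$ of $\mu_\ell^*$. Comparing $D$ at these two points gives $\mathcal L/2\le CR\sqrt{\mathcal L}\rho$, so $\sqrt{\mathcal L}\le CR\rho$.

Finally, take $\ell$ attaining the maximum that defines $\rho$. A mean in $B(\mu_\ell^*,4R)$ moves by at most $C\eta R\sqrt{\mathcal L}\le C\eta R^2\rho$. Any other mean moves by at most $\sqrt{2\mathcal L}\le R$, so it stays at distance at least $3R\ge\rho$. $\square$

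## Appendix C. Reduction to single clusters

For fixed $\ell$, put $y=x-\mu_\ell^*$, $h_i=\mu_i-\mu_\ell^*$ and
$$X_i=\log\frac{\phi_{\mu_i}(x)}{\phi_{\mu_\ell^*}(x)}=\langle h_i,y\rangle-\tfrac12\|h_i\|^2.$$
The first lemma bounds the share of data that a set of components receives, without reference to their weights.

**Lemma C.1 (Shares).** *If $G\le1$, then for every $F\subseteq[n]$ and $\tau>0$,*
$$\sum_{i\in F}\mathbb E_\ell\psi_i\le\mathbb P_\ell\Big(\max_{i\in F}X_i>\max_jX_j-2\tau\Big)+\frac{3n}{\pi_\ell^*}e^{-\tau}.$$
*In particular,*
$$\mathbb E_\ell\psi_i\le\frac{4n}{\pi_\ell^*}e^{-\|h_i\|^2/32}\qquad\text{if }\ \|h_i\|\ge4\min_j\|h_j\|.\tag{9}$$

*Proof.* We have $\pi_\ell^*\mathbb E_\ell[\phi_{\mu_j}/p]\le D(\mu_j)\le2$. By Markov's inequality, $p\ge e^{-\tau}\max_j\phi_{\mu_j}$ outside an event of probability at most $2ne^{-\tau}/\pi_\ell^*$. If also $\max_FX_i\le\max_jX_j-2\tau$, then $\sum_F\psi_i\le e^{-\tau}$. This proves the first claim.

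For (9), let $R=\|h_i\|\ge4\|h_j\|$. The Gaussian variable $X_i-X_j$ has mean at most $-15R^2/32$ and standard deviation at most $5R/4$. So it exceeds $-R^2/16$ with probability at most $e^{-R^2/32}$. Take $\tau=R^2/32$. $\square$

Zhou et al. prove a descent inequality summed over components. For a single true Gaussian, we need one for each component.

**Lemma C.2 (Descent direction).** *If $p_*=\phi_0$, then $\langle g_i,\mu_i\rangle\ge(\mathcal L-G)\,\mathbb E_{p_*}\psi_i$ for every $i$.*

*Proof.* The ratio $p/\phi_0$ is a sum of exponentials of affine functions, so $\phi_0/p$ is log-concave. By Prékopa's theorem, so is $D=\phi_0*(\phi_0/p)$. Using (1),
$$\mathcal L-G\le\log D(0)-\log D(\mu_i)\le-\langle\nabla D(\mu_i),\mu_i\rangle/D(\mu_i).$$
Multiply by $\pi_iD(\mu_i)=\mathbb E_{p_*}\psi_i$. $\square$

Let $I_\ell$ be the set of indices whose initial mean was drawn from the $\ell$-th true component. For $i\in I_\ell$, write $h_i=\mu_i-\mu_\ell^*$. Put
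$$p_\ell=\sum_{i\in I_\ell}\pi_i\phi_{\mu_i},\qquad\hat\pi_\ell=\sum_{i\in I_\ell}\pi_i,\qquad q_\ell=p_\ell/\hat\pi_\ell.$$
A tilde refers to the problem of fitting $\phi_{\mu_\ell^*}$ by $q_\ell$. This defines $\tilde{\mathcal L}_\ell$, $\tilde D_\ell$, $\tilde G_\ell$, $\tilde\psi_i$ and $\tilde g_i$. Write $\beta_i=\mathbb E_\ell\tilde\psi_i$.

**Lemma C.3 (Decoupling).** *There are absolute constants $c,C$ with the following property. Suppose that $\Delta\ge C\sqrt{\log(2n/\pi^*_{\min})}$, every $I_\ell$ is nonempty, and $\|h_i^{(0)}\|\le\Delta/200$ for all $i$. Put $\zeta=e^{-\Delta^2/1000}$. Then, whenever $\eta t\le e^{c\Delta^2}$,*
$$\|g_i-\pi_\ell^*\tilde g_i\|\le\zeta,\qquad\sum_\ell\pi_\ell^*\tilde G_\ell\le G+\zeta,\qquad-\zeta\le\mathcal L-\sum_\ell\pi_\ell^*\tilde{\mathcal L}_\ell\le G.\tag{10}$$
*Moreover, for any $s>0$, the update can be written as*
$$h_i^+=(1-b_i)h_i+b_iz_i+e_i,\tag{11}$$
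*where $b_i=\eta\pi_\ell^*\beta_i$, $\|z_i\|\le s$ and $\|e_i\|\le\eta(\zeta+e^{-s^2/4})$.*

*Proof.* For $m=1$, (10) is trivial. For $m\ge2$, first consider a state with $\|h_i\|\le B:=\Delta/100$ for all $i$.

**Cross terms.** For $j\notin I_\ell$, the distance $R=\|\mu_j-\mu_\ell^*\|$ is at least $0.99\Delta$, and (9) gives $\mathbb E_\ell\psi_j\le e^{-R^2/40}$. Hence $\omega_\ell:=\mathbb E_\ell[1-p_\ell/p]\le e^{-\Delta^2/50}$. Also
$$2\hat\pi_\ell\ge\sum_{i\in I_\ell}\pi_iD(\mu_i)\ge\pi_\ell^*(1-\omega_\ell),$$
so $\hat\pi_\ell\ge\pi_\ell^*/4$.

**Gradients.** For $i\in I_\ell$,
$$g_i-\pi_\ell^*\tilde g_i=\sum_{k\ne\ell}\pi_k^*\mathbb E_k[\psi_i(\mu_i-x)]-\pi_\ell^*\mathbb E_\ell[(\tilde\psi_i-\psi_i)(\mu_i-x)],$$
and $0\le\tilde\psi_i-\psi_i\le1-p_\ell/p$. By Lemma A.1(b), the norm is at most
$$\sup_{R\ge0.99\Delta}(R+1)e^{-R^2/80}+(B+1)\sqrt{\omega_\ell}\le\zeta.$$

**Dual gaps.** By (2), $\mathbb E_\ell(\phi_{\mu_i}/q_\ell)^2\le e^{9B^2}$ for $i\in I_\ell$. By Cauchy–Schwarz,
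$$\frac{\pi_\ell^*}{\hat\pi_\ell}\tilde D_\ell(\mu_i)=\pi_\ell^*\mathbb E_\ell\frac{\phi_{\mu_i}}p+\frac{\pi_\ell^*}{\hat\pi_\ell}\mathbb E_\ell\Big[\frac{\phi_{\mu_i}}{q_\ell}\Big(1-\frac{p_\ell}p\Big)\Big]\le1+G+4e^{9B^2/2}\sqrt{\omega_\ell}.$$
The last term is at most $\zeta$. Thus $\pi_\ell^*(1+\tilde G_\ell)\le\hat\pi_\ell(1+G+\zeta)$, and we sum over $\ell$.

**Losses.** The upper bound is (3). Since $p_*\ge\pi_\ell^*\phi_{\mu_\ell^*}$,
$$\mathcal L\ge\sum_\ell\pi_\ell^*\tilde{\mathcal L}_\ell+\mathrm{KL}(\pi^*\|\hat\pi)-\sum_\ell\pi_\ell^*\mathbb E_\ell\log(p/p_\ell).$$
Here $\log(p/p_\ell)\le\hat\pi_\ell^{-1/2}\sum_{j\notin I_\ell}\sqrt{\phi_{\mu_j}/q_\ell}$. With $R=\|\mu_j-\mu_\ell^*\|$, (2) gives
$$\mathbb E_\ell\sqrt{\phi_{\mu_j}/q_\ell}\le e^{(R+B)^2/8-R^2/4+B^2/4}\le e^{-R^2/10}.$$
This proves (10) at the given state.

**The update.** For any $m$, Lemma A.1(b) gives $\tilde g_i=\beta_i(h_i-z_i)$ with $\|z_i\|\le\sqrt{2\log(1/\beta_i)}$. If $\|z_i\|>s$, then $\beta_i\|z_i\|\le\sqrt{\beta_i}\le e^{-s^2/4}$, and we move this term into $e_i$. This gives (11), and hence
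$$\|h_i^+\|\le\max\{\|h_i\|,s\}+\|e_i\|.\tag{12}$$
For $m\ge2$, take $s=\Delta/200$. By induction, $\|h_i\|\le B$ for $\eta t\le e^{c\Delta^2}$. $\square$

## Appendix D. High dimension

Put $\lambda=\log n$ and $\sigma=\sqrt{d\lambda}$, so that $\lambda\ll\sigma\ll d$. A quantity is *negligible* if it is $n^{-\omega(1)}$, and $\nu$ denotes any such quantity. All asymptotic bounds are uniform in the time and the indices. For fixed $\ell$, define the lead and the normalized score by
$$u_i=\frac{\sqrt d-\|\mu_i-\mu_\ell^*\|}{\sqrt\lambda},\qquad Y_i=\frac{X_i+d/2}\sigma=u_i-\frac{u_i^2}2\sqrt{\frac\lambda d}+\frac{\langle h_i,y\rangle}\sigma.\tag{13}$$

### D.1 Initialization

**Lemma D.1.** *Fix $\gamma\in(0,1/20]$. With probability tending to one, the following holds at time $0$ for every $\ell$.*

- (a) *Both $\max_{i\in[n]}u_i$ and $\max_{i\in I_\ell}u_i$ equal $1+o(1)$. Within $I_\ell$, every lead is at least $-2$, and at most $n^{2\gamma}$ leads exceed $1-\gamma$.*
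- (b) *$|\langle h_i,h_j\rangle|=o(d)$ for all distinct $i,j\in I_\ell$.*
- (c) *$\mathbb P_\ell(\max_{I_\ell}Y_j<\sqrt3-o(1))\le1/n$ and $\mathbb P_\ell(\max_{I_\ell}Y_j>\sqrt3+o(1))=o(1)$.*

*Proof.* We may condition on the sets $I_\ell$ and assume $|I_\ell|\ge wn/2$. For $h\sim\mathcal N(0,I_d)$ and fixed $y$,
$$\mathbb E_h\,e^{\theta(\langle h,y\rangle-\|h\|^2/2)}=(1+\theta)^{-d/2}\exp\frac{\theta^2\|y\|^2}{2(1+\theta)}.$$
Take $\theta=v\sqrt{\lambda/d}$. Then $\lambda^{-1}\log\mathbb E_he^{v\lambda Y}$ tends to $v^2/4$ if $y=0$, and to $3v^2/4$ if $\|y\|^2/d\to1$. The Gärtner–Ellis theorem and (13) give, for each fixed $z>0$,
$$\mathbb P_h(\pm u>z)=n^{-z^2+o(1)},\qquad\mathbb P_h(Y>z)=n^{-z^2/3+o(1)}.$$
The second estimate holds along every sequence with $|\|y\|^2-d|\le d^{3/4}\lambda^{1/4}$, and hence uniformly on this shell. The complement of the shell has negligible Gaussian measure.

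The first estimate, independence and Markov's inequality give (a) within $I_\ell$. Anderson's inequality extends the upper bound on the leads to all other indices.

Given $h_i$, the variable $\langle h_i,h_j\rangle$ is centered Gaussian with variance $\|h_i\|^2=O(d)$. A union bound shows that all these inner products are $O(\sigma)$, which gives (b).

For (c), fix $\gamma'>0$ and $y$ in the shell. Over the initialization, $\max_{I_\ell}Y_j<\sqrt3-\gamma'$ has probability at most $\exp(-n^c)$, where $c=c(\gamma')>0$. Likewise, $\max_{I_\ell}Y_j>\sqrt3+\gamma'$ has probability at most $n^{-c}$. Apply Fubini's theorem and Markov's inequality, and let $\gamma'\to0$ slowly. $\square$

### D.2 Proof of Theorem 2, part 1

Suppose that every mean has moved by at most $1$, and fix $\ell$. All leads are at most $1+o(1)$. For $j\in I_\ell$ and $\|y\|\le2\sqrt d$, the score $X_j$ has changed by $O(\sqrt d)=o(\sigma)$. Lemma D.1(c) and Lemma C.1 with $\tau=3\lambda$ give
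$$\mathbb E_\ell\psi_i\le\mathbb P_\ell(X_i>z)+3/n,\qquad z=-d/2+(\sqrt3-o(1))\sigma<0.$$

Let $R=\|\mu_i-\mu_\ell^*\|$. The probability on the right is the standard Gaussian tail at $R/2+z/R$. This expression increases with $R$, and $R\ge\sqrt d-(1+o(1))\sqrt\lambda$. So it is at least $(\sqrt3-1-o(1))\sqrt\lambda$. Since $(\sqrt3-1)^2/2=\kappa$,
$$\mathbb E_\ell\psi_i\le n^{-\kappa+o(1)}.$$

If $R\le8\sqrt d$, Lemma A.1(b) gives $\|\mathbb E_\ell[\psi_i(\mu_i-x)]\|\le n^{-\kappa+o(1)}\sqrt d$. If $R>8\sqrt d$, this norm is negligible by (9) and Lemma A.1(b). Hence $\|g_i\|\le n^{-\kappa+o(1)}\sqrt d$. By induction, no mean moves by more than $1$ while $\eta t\le n^{\kappa-\xi}/\sqrt d$.

At all such times, with $\theta=\sqrt{\lambda/d}$,
$$\mathbb E_\ell\max_jX_j\le\frac1\theta\log\sum_j\mathbb E_\ell e^{\theta X_j}\le\frac\lambda\theta-\frac{1-\theta}2\min_j\|\mu_j-\mu_\ell^*\|^2\le-\frac d2+O(\sigma).$$
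Finally, $\mathbb E_\ell\log(p_*/p)\ge\log w-\mathbb E_\ell\max_jX_j$. Averaging over $\ell$ proves the claim. $\square$

### D.3 Proof of Theorem 2, part 2

Take $\gamma=\min\{\xi/5,1/20\}$. We only consider times with $\eta t\le n^2$. Lemma C.3 applies, $\zeta$ is negligible, and $\tilde G_\ell\le1$. So Lemma C.1 applies to each single-cluster problem. We use (11) and (12) with $s=\sqrt d/4$, for which $\|e_i\|\le\eta\nu$.

Fix $\ell$ and consider only indices in $I_\ell$. Let $H$ be the set of indices with initial lead above $1-\gamma$, and let $F=I_\ell\setminus H$. Let $u^*$ be the largest current lead, and call an index attaining it a *leader*. Put
$$U=\min\{\lambda,(d/\lambda)^{1/8}\}\to\infty,$$
and let $t_1$ be the first time at which $u^*\ge U$.

**Step 1: motion before $t_1$.** By (12), all leads stay above $-3$. For $t<t_1$ we therefore have $\|h_i\|=(1+o(1))\sqrt d$, and (11) gives
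$$u_i^+-u_i\ge\tfrac12b_i\sqrt{d/\lambda}-\eta\nu,\qquad\|h_i^+-h_i\|\le2b_i\sqrt d+\eta\nu.\tag{14}$$
So before $t_1$, leads decrease only negligibly, and every mean has moved by $O(U\sqrt\lambda)=o(\sqrt d)$. In particular, Lemma D.1(b) remains true.

By (13), $Y_i$ is Gaussian with mean $u_i+o(1)$ and variance $(1+o(1))/\lambda$. A Gaussian union bound also shows that, at each such time, outside an event of $\mathbb P_\ell$-probability $1/n$,
$$Y_j^{(t)}-Y_j^{(0)}=u_j^{(t)}-u_j^{(0)}+o(1)\qquad\text{for all }j\in I_\ell.\tag{15}$$

**Step 2: a leader escapes.** We claim that at every $t<t_1$,
$$\beta_i\ge n^{-\kappa-o(1)}\ \text{ for a leader }i,\qquad\beta_j\le n^{-\kappa-\gamma/2}\ \text{ for }j\in F.\tag{16}$$
Suppose that this holds at all times before some $t\le t_1$. By (14), each earlier step of a mean in $F$ has length at most $4n^{-\gamma/3}\sqrt\lambda$ times the increase in $u^*$, plus $\eta\nu$. Summing gives
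$$\|h_j^{(t)}-h_j^{(0)}\|\le n^{-\gamma/4}u^*(t)\qquad(j\in F).\tag{17}$$

Now let $t<t_1$. The right side of (17) is at most $1$, so the leads in $F$ have changed by $o(1)$. By (15), $\max_jY_j\ge\sqrt3-o(1)$ outside an event of probability $2/n$. For $j\in F$, Lemma C.1 with $\tau=3\lambda$ gives
$$\beta_j\le n^{-(\sqrt3-1+\gamma)^2/2+o(1)}+3/n\le n^{-\kappa-\gamma/2}.$$

Next consider a leader $i$. With probability $1-o(1)$, both of the following hold:

- $\max_FY_j\le\sqrt3+o(1)$, by (15) and Lemma D.1(c).
- $\max_HY_j\le u^*+1/2$, by a union bound, since $|H|\,n^{-1/8+o(1)}=o(1)$.

Since $u^*\ge1-o(1)$, they imply
$$\max_{j\ne i}Y_j\le u^*+\sqrt3-1+o(1).\tag{18}$$

Write $y=Zh_i/\|h_i\|+y^\perp$, where $Z$ is standard normal and independent of $y^\perp$. By near-orthogonality, varying $Z$ within $[-\sqrt\lambda,\sqrt\lambda]$ changes each $Y_j$ with $j\ne i$ by $o(1)$. So, with probability $1-o(1)$ over $y^\perp$, (18) holds for every $Z$ in this interval.

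On the same interval, $Y_i=u^*+Z/\sqrt\lambda+o(1)$. The event $\sqrt3-1+o(1)\le Z/\sqrt\lambda\le1$ has probability $n^{-\kappa-o(1)}$. With a suitable $o(1)$ term, it follows that
$$\mathbb P_\ell\Big(X_i\ge\max_{j\ne i}X_j+6\lambda\Big)\ge n^{-\kappa-o(1)}.$$
Apply Lemma C.1 to $I_\ell\setminus\{i\}$ with $\tau=3\lambda$. This gives $\beta_i\ge n^{-\kappa-o(1)}$.

The induction hypothesis was used only to bound (17) by $1$, so the $o(1)$ terms do not accumulate. This proves (16). By (14) and (16),
$$\eta t_1\le1+n^{\kappa+o(1)}/\sqrt d.$$

**Step 3: the means in $F$ drop out.** Let $V=u^*(t_1)$, so $U\le V\le\sqrt{d/\lambda}$. By (17), every lead in $F$ is at most $V/8$ at time $t_1$. By (12), $u^*\ge V/2$ at all later times.

Suppose that every lead in $F$ is at most $V/4$. For $j\in F$ and a leader $i$, the variable $X_j-X_i$ then has mean at most $-U\sigma/12$ and standard deviation at most $4\sqrt d$. Lemma C.1 with $\tau=\sigma$ shows that $\sum_F\beta_j$ is negligible. By (11), the means in $F$ then move negligibly in total, so the supposition persists.

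**Step 4: convergence.** Let $t<T_\varepsilon$ be a time at which every cluster has passed its $t_1$. By (10),
$$\sum_\ell\pi_\ell^*(\tilde{\mathcal L}_\ell-\tilde G_\ell)\ge L_t-2G-\zeta\ge L_t/4.$$
Choose $\ell$ with $\tilde{\mathcal L}_\ell-\tilde G_\ell\ge L_t/4$. By Step 3, some $i\in I_\ell$ has $\beta_i\ge n^{-2\gamma}/2$. Lemmas C.2 and A.1(b) give
$$\|\tilde g_i\|\ge\beta_i\max\Big\{\frac{L_t}{4\|h_i\|},\ \|h_i\|-\sqrt\lambda\Big\}\ge\frac{n^{-2\gamma}L_t}{8(\sqrt{L_t}+\sqrt\lambda)}.$$

Since $L_t>\varepsilon\ge1/n$ and $\zeta$ is negligible, $\|g^{(t)}\|^2\ge n^{-4\gamma-o(1)}\varepsilon L_t$. Also $L_0\le d$ by (3), and $\log(d/\varepsilon)=O(\lambda)$. By Lemma A.1(a), the loss reaches $\varepsilon$ within further time $n^{4\gamma+o(1)}/\varepsilon$. The total time is below $n^2$ and satisfies the stated bound. $\square$

## Appendix E. Proof of Theorem 3

Call the initialization *good* if every $I_\ell$ is nonempty and $|h_i|\le\Delta/200$ for all $i$. This fails with probability at most $me^{-n/m}+2ne^{-\Delta^2/80000}$, which is at most $\delta/3$ when $C$ is large. For a good initialization, Lemma C.3 holds for $\eta t\le1/\varepsilon$, with $\zeta\le\varepsilon^2$.

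Say that cluster $\ell$ is *$r$-straddled* if some $i,j\in I_\ell$ have $h_i\in(0,r]$ and $h_j\in[-r,0)$. For such a cluster, let $\rho=\min_{k\in I_\ell}|h_k|$. Put $\bar\rho=C_2(m\varepsilon)^{1/4}$, where $C_2$ is a large absolute constant.

**Lemma E.1.** *There is an absolute $c>0$ such that the following holds. If the initialization is good and some cluster is initially $r$-straddled, with $r\le c$ and $\rho_0\ge\bar\rho$, then*
$$\eta T_\varepsilon\ge c\,\frac m{r^2}\log\frac{\rho_0}{\bar\rho}.$$

*Proof of Theorem 3.* For part 1, let $r=M\sqrt m/n$, and reveal the initial means one at a time. The expected wait until $\lceil\sqrt m/2\rceil$ clusters have a displacement in $(0,r]$ is $O(\sqrt m/r)$. The expected further wait until one of these clusters has a displacement in $[-r,0)$ is also $O(\sqrt m/r)$.

Since $\sqrt m/r=n/M$, Markov's inequality gives an $r$-straddled cluster with probability at least $1-\delta/3$, for some $M=M(\delta)$. Taking $C$ large makes $r$ as small as required.

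The expected number of ordered pairs $i\ne j$ in a common cluster with $|h_i|\le\vartheta r$ and $|h_j|\le r$ is at most $\vartheta M^2$. Take $\vartheta=\delta/(3M^2)$. With probability at least $1-\delta/3$ there is no such pair, and then the straddled cluster has $\rho_0\ge\vartheta r$. For large $C$,
$$\rho_0/\bar\rho\ge c(\delta)\,\varepsilon^{-1/8}\ge\varepsilon^{-1/16}.$$
Since $m/r^2=n^2/M^2$, Lemma E.1 proves part 1.

For part 2, let $r=6\bar\rho$, so that $nr$ is small. For an ordered pair $(i,j)$, consider the event that:

- $i$ and $j$ lie in the same cluster, with $h_i\in[r/2,r]$ and $h_j\in[-r,-r/2]$;
- the other $n-2$ means form a good initialization, and all of them have $|h_k|>r$.

These events are disjoint, and each has probability at least $cr^2/m$. Their union has probability at least $cn^2r^2/m\ge c\sqrt\varepsilon$. On this union, Lemma E.1 gives $\eta T_\varepsilon\ge cm/r^2\ge c\varepsilon^{-1/2}$. $\square$

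*Proof of Lemma E.1.* The claimed time is at most $1/\varepsilon$, so Lemma C.3 is available throughout. Translate so that $\mu_\ell^*=0$, and drop the index $\ell$. We use Lemmas B.1 and B.2 with $m=d=1$, so their constants are absolute.

Suppose that at time $t$ the original two means still lie in $(0,2r]$ and $[-2r,0)$, and that $\rho\ge\bar\rho$. Lemma B.1 gives $\tilde{\mathcal L}\ge2m\varepsilon$. By (10),
$$L_t\ge\tilde{\mathcal L}/m-\zeta>\varepsilon,\qquad\tilde G\le m(\varepsilon_\pi+\zeta)\le\tilde{\mathcal L}/2.$$
Lemma A.1(c) and (3), applied to the two means, then give $\tilde{\mathcal L}\le64r^4$.

By (1) and Lemma B.2, every $k\in I_\ell$ with $|h_k|\le1$ satisfies
$$\tilde{\mathcal L}/2\le\tilde D(0)-\tilde D(h_k)\le-\tilde D'(0)h_k+C\sqrt{\tilde{\mathcal L}}\,h_k^2.$$
Apply this first to whichever of the two means has $\tilde D'(0)h_k\ge0$. This gives $|\tilde D'(0)|\le Cr\sqrt{\tilde{\mathcal L}}$. Apply it next to the nearest mean. This gives $\sqrt{\tilde{\mathcal L}}\le Cr\rho$. Hence $|\tilde g_k|\le Cr^2\rho$ whenever $|h_k|\le4r$.

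Since $\zeta\le r^2\rho/m$, each such mean moves by at most $C\eta r^2\rho/m$. Every other mean in $I_\ell$ moves by at most $\sqrt{2\tilde{\mathcal L}}+\zeta\le r$. Therefore
$$\rho^+\ge(1-C\eta r^2/m)\rho,$$
and the two straddling means keep their signs.

By Lemma C.2, $\tilde g_kh_k\ge0$. So the distances of these two means from $0$ grow by at most $\eta\zeta$ per step, and by at most $\varepsilon\le r$ in total. The supposition therefore persists as long as $\rho_0\exp(-2C\eta tr^2/m)\ge\bar\rho$, and $L_t>\varepsilon$ at all those times. $\square$

## References

- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- A. Balanov and T. Bendory (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
- J. Chen (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.
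- A. Dembo and O. Zeitouni (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48.
- C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NeurIPS*.
- B. G. Lindsay (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
- X. Nguyen (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- M. Radovanović, A. Nanopoulos and M. Ivanović (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11.
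- J. Wang, V. Charisopoulos and M. Fazel (2026). Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936.
- W. Xu and S. S. Du (2023). Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*.
- W. Xu, M. Fazel and S. S. Du (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*.
- Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. S. Du (2026). Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551.
- M. Zhou, W. Xu, M. Fazel and S. S. Du (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584v2.
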